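# Tight Query Bounds for Membership Testing in Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal hypothesis can be checked against observational data only up to its Markov equivalence class (MEC). We study how many conditional independence tests this check requires. For an MEC with $n$ nodes and maximum undirected clique size $s$, the best known bounds were $2^s-s-1$ from below and $O(n^32^s)$ from above.

We close this gap: the worst-case complexity is $\Theta(n(n-s+1)s2^s)$ for all $n$ and $s$, even for randomized testers. For every individual MEC without v-structures, we determine the optimal deterministic complexity up to a constant factor and construct a tester attaining it. For general MECs, our tester is within a factor $4n$ of optimal, and we show that approximating the optimum within $n^{1-\varepsilon}$ is NP-hard. Finally, we prove that *learning* an MEC takes $\Theta(n^{s+3})$ tests for each fixed $s$, whereas *testing* takes $\Theta(n^2)$.

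## 1 INTRODUCTION

Directed acyclic graphs (DAGs) are a standard language for causal hypotheses. Observational data determine such a graph only up to its Markov equivalence class (Verma and Pearl, 1990), and constraint-based algorithms learn this class from conditional independence (CI) tests. Often, however, a candidate class is already available and only needs to be checked.

Zhang, Shiragur and Uhler (2024) formalized this task as *membership testing*. For a candidate with $n$ nodes and maximum undirected clique size $s$, they gave a lower bound of $\binom{s}{\lceil s/2\rceil-1}$ tests and an algorithm using $O(n^32^s)$ tests. Franquesa Monés, Zhang and Uhler (2026) raised the lower bound to $2^s-s-1$ and showed that the class can be learned with $n^{O(s)}$ tests.

The testing bounds differ by a factor of $n^3$, which is the entire cost when $s$ is bounded. These results also leave open whether learning is possible with $2^{O(s)}\mathrm{poly}(n)$ tests. We therefore ask:

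> *How many CI tests does it take to confirm a given MEC, and how much does this save over learning it?*

Our answers are summarized below.

| | Previous bounds | This paper |
|---|---|---|
| Testing, lower bound for every MEC | $2^s-s-1$ | $\binom s2 2^{s-2}$, attained |
| Testing, worst case | $\Omega(2^s)$, $O(n^32^s)$ | $\Theta(n(n-s+1)s2^s)$ |
| Testing, each MEC without v-structures | known within $O(n^3)$ | determined within $O(1)$ |
| Testing, each general MEC | known within $O(n^3)$ | within $4n$; $n^{1-\varepsilon}$ is NP-hard |
| Learning | $2^{\Omega(s)}$, $n^{O(s)}$ | $\Theta(n^{s+3})$ for fixed $s$ |

**Organization.** Section 2 collects background and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds for testing. Section 6 treats individual MECs, Section 7 treats learning, and Section 8 lists open questions. Deferred proofs are in the appendices.

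### 1.1 Related Works

The closest work is Zhang et al. (2024). From it we take the reduction, through a theorem of Chickering (2002), to alternatives that lack a single edge. These alternatives correspond to the deletion operators of Chickering's greedy equivalence search. Our Lemma 9 sharpens Lemma 7 of Zhang et al. and extends it to directed edges. Our main addition is an analysis of which alternatives a single test can rule out *simultaneously*. It uses a variant of the chain graph routes of Studený (1998) and the definite connecting paths of Zhang (2008).

Mokhtarian et al. (2021) proved that learning DAGs of in-degree $d$ needs $\Omega(n^2+nd2^d)$ tests between single nodes. They count pairs and conditioning sets in a disjoint union of cliques. Our bound $\binom s22^{s-2}$ extends that count to every MEC and to tests between sets.

Our learning algorithm is a variant of the one of Franquesa Monés et al. (2026), which builds on Shiragur et al. (2024). The main new result on learning is the lower bound.

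## 2 PRELIMINARIES

### 2.1 Graph Definitions

Graphs have node set $[n]$ with $n\ge2$. We write $i\sim j$ for adjacency and omit braces around single nodes. Cliques may be empty. In a DAG $G$, $\mathrm{pa}_G(v)$ denotes the parents of $v$ and $\mathrm{an}_G(W)$ the ancestors of a set $W$. Each node is its own ancestor and descendant.

A *v-structure* is a triple $i\to k\leftarrow j$ with $i\ne j$ and $i\not\sim j$. The *moral graph* of a DAG is obtained by joining nodes with a common child and dropping all directions. Walks may repeat nodes and edges. An occurrence of $v$ on a walk is a *collider* if it has the form $\to v\leftarrow$.

### 2.2 D-Separation and Conditional Independence

A walk is *active* given $C$ if its colliders lie in $C$ and all its other occurrences lie outside $C$. For disjoint sets $A,B,C$, we write $A\perp_GB\mid C$ if no active walk joins $A$ to $B$. This is equivalent to the usual definition of d-separation (Shachter, 1998). We write $H\le G$ if every d-separation of $G$ holds in $H$.

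We use the semigraphoid rules and the following two facts (Lauritzen et al., 1990).

**Fact A.** $A\perp_GB\mid C$ if and only if $C$ separates $A$ from $B$ in the moral graph of $G[\mathrm{an}_G(A\cup B\cup C)]$. In particular, a set that d-separates two nodes contains no descendant of a common child of theirs.

**Fact B.** Let $\mathrm{pr}(v)$ be the predecessors of $v$ in a topological order of $G$. Then $H\le G$ if and only if $v\perp_H\mathrm{pr}(v)\setminus\mathrm{pa}_G(v)\mid\mathrm{pa}_G(v)$ for all $v$.

**Independence query oracles.** We use the model of Zhang et al. (2024). The data are Markov and faithful to a hidden DAG $H$. A CI test, or *query*, $(A,B\mid C)$ reveals whether $A\perp_HB\mid C$.

### 2.3 Markov Equivalence Classes

The MEC $[G]$ consists of the DAGs with the same d-separations as $G$, or equivalently with the same skeleton and v-structures. Its *essential graph* $\mathcal E(G)$ directs exactly the edges on whose direction all these DAGs agree. The *components* of $\mathcal E(G)$ are the connected components of its undirected part, and $s$ is the size of its largest undirected clique. We write $\mathrm{pa}_{[G]}(v)$ for the parents of $v$ in $\mathcal E(G)$. The MEC is *moral* if it has no v-structures, in which case $\mathcal E(G)$ is undirected.

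**Fact C** (Andersson et al., 1997; Wienöbst et al., 2021). Each component is chordal and contains no directed edge, and all its nodes have the same parents in $\mathcal E(G)$. The DAGs of $[G]$ are obtained by orienting the components independently, each without cycles or v-structures. Every connected chordal graph has such an orientation with a topological order that starts with any prescribed ordered clique.

An edge $i\to j$ of a DAG is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup i$.

**Fact D** (Chickering, 1995; 2002, Theorem 4). Two DAGs are equivalent if and only if they are related by a sequence of covered edge reversals. If $H\le G$, then a sequence of covered edge reversals and edge additions leads from $H$ to $G$ through DAGs.

## 3 MAIN RESULTS

**Testing problem.** A tester receives $[G]$ and oracle access to $H$, and must decide whether $H\in[G]$. Let $Q(G)$ be the least worst-case number of queries of a deterministic adaptive tester. Let $Q(n,s)$ be its maximum over MECs with parameters $n$ and $s$. Randomized algorithms may err with probability $1/3$.

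For a node $v$, let $p_v=|\mathrm{pa}_{[G]}(v)|$ and $k_v=|\mathrm{pa}_G(v)|-p_v$. Define

$$N=\sum_{v}2^{k_v-3}\big(k_v(k_v+3)+4p_v(k_v+2)\big).\tag{1}$$

Section 3.2 shows that $N$ depends only on $[G]$. We begin with the lower bound.

**Theorem 1.** *Every MEC satisfies*
$$Q(G)\ge\max\Big\{\binom s22^{s-2},\ \frac N{3n}\Big\}.$$
*Randomized testers need at least a third of this number. Equality holds when $G$ is complete.*

**Theorem 2.** *If $G$ has $m$ edges, there is a non-adaptive tester that spends polynomial time per query and makes at most*
$$N+n-1\le m(s+1)2^{s-2}+n-1$$
*queries. Moreover, $N+n-1\le4n\,Q(G)$.*

In the worst case this tester is optimal, up to lower-order terms when $s$ is large and $s=o(n)$.

**Theorem 3.** *Uniformly over $1\le s\le n$,*
$$Q(n,s)=\Theta\big(n(n-s+1)s2^s\big),$$
*and the same order holds for randomized testers. If $s\to\infty$ and $s=o(n)$, then $Q(n,s)=(1+o(1))\,n^2s2^{s-3}$.*

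For moral MECs we obtain optimality on every instance. Let $\nu$ be the matching number of the explicit $2N$-vertex graph defined in Section 6.1.

**Theorem 4.** *Every moral MEC satisfies*
$$N-\nu+\log_3(n/s)\le Q(G)\le N-\nu+O(s^4+\log n).$$
*In particular, $Q(G)=\Theta(N-\nu+\log n)$. A tester attaining the upper bound can be constructed in time polynomial in $2^sn$.*

For example, an undirected path has $Q(G)=\Theta(\log n)$, while the tester of Zhang et al. makes $\Theta(n^2)$ queries on it. For general MECs, the factor $4n$ in Theorem 2 is essentially the best that can be achieved efficiently.

**Theorem 5.** *For each $\varepsilon>0$, approximating $Q(G)$ within $n^{1-\varepsilon}$ is NP-hard, even when $s=O(\log n)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic tester spending polynomial time per query always makes at most $n^{1-\varepsilon}Q(G)$ queries.*

Our last result separates testing from learning.

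**Theorem 6.** *Suppose the undirected cliques of $\mathcal E(H)$ are promised to have size at most $s$. Then $[H]$ can be learned with $O\big(n^3\sum_{k\le s}\binom nk\big)$ queries. If $n\ge3(s+2)$, every learner, even a randomized one, needs at least $\frac1{14}\lfloor n/(s+2)\rfloor^{s+3}$ queries in the worst case.*

For $s=\lceil\log_2n\rceil$, testing thus takes $O(n^3\log n)$ queries and learning takes $n^{\Theta(\log n)}$.

### 3.1 Overview of Techniques

**Lower bound.** A tester must rule out $N$ alternatives, each obtained by deleting an edge from a DAG in $[G]$. For each dependence of $G$, we find one walk that is active in all DAGs of $[G]$. The corresponding query can rule out only deletions of edges on this walk, and at most one per edge.

**Upper bound.** Once $H\le G$ is confirmed, these $N$ alternatives are the only ones that matter, so testing becomes a covering problem. For moral MECs this is a matching problem. In general it encodes graph coloring.

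### 3.2 Deletions and Canonical CI Tests

For an edge $e$ of $\mathcal E(G)$, written $i\to j$ or $i-j$, let $\Gamma(e)$ be the set of undirected neighbors of $j$ that are adjacent to $i$. For undirected $e$ this is symmetric in $i$ and $j$.

**Definition 7.** A *deletion* is a pair $t=(e,K)$, where $K\subseteq\Gamma(e)$ is a clique. Fix $G_t\in[G]$ in which the order of the component of $j$ starts with $K,j$ if $e$ is directed, and with $K,i,j$ otherwise. Let $H_t$ be $G_t$ without $i\to j$. The *canonical test* of $t$ is
$$q_t=\big(i,j\mid(\mathrm{pa}_{[G]}(j)\cup K)\setminus i\big).$$

**Definition 8.** A query *exposes* $t$ if it is dependent in $G$ and independent in $H_t$. Let $\tau(G)$ be the least number of queries that together expose all deletions.

The test $q_t$ conditions on $\mathrm{pa}_{H_t}(j)$, so it exposes $t$. If $(A,B\mid C)$ is dependent in $G$, then so is $(a,b\mid C)$ for some $a\in A$ and $b\in B$, and the latter exposes every deletion that the former does. When studying exposure, we may therefore consider single nodes $a,b$.

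There are exactly $N$ deletions. Indeed, a deletion amounts to a nonempty undirected clique $L$ together with either two nodes of $L$, or one node of $L$ and one of its parents in $\mathcal E(G)$. The $k_v$ parents of $v$ inside its component form a clique, so $k_v\le s-1$. The cliques $L$ whose last node in $G$ is $v$ contribute
$$\sum_l\binom{k_v}l\Big(\binom{l+1}2+(l+1)p_v\Big),$$
which equals the summand in (1).

## 4 LOWER BOUND

The lemmas of this section are proved in Appendix A. The first shows that a query exposes at most one deletion per edge.

**Lemma 9.** *If $(a,b\mid C)$ exposes $(e,K)$, then $K=C\cap\Gamma(e)$.*

The second restricts the edges involved. Call a walk in $\mathcal E(G)$ between nodes outside $C$ *open* if each interior occurrence $v$ has one of these forms:

1. $\to v\leftarrow$, with $v\in C$;
2. $\to v\to$ or $\leftarrow v\leftarrow$, with $v\notin C$;
3. no arrowhead at $v$, with $v\notin C$.

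**Lemma 10.** *An open walk from $a$ to $b$ exists if and only if $a\not\perp_Gb\mid C$. A shortest one is active in every DAG of $[G]$, has at most $3n$ edges, and uses at most one edge of each undirected clique.*

**Corollary 11.** *The deletions exposed by $(a,b\mid C)$ have distinct edges, and these edges lie on every shortest open walk from $a$ to $b$.*

*Proof.* The edges are distinct by Lemma 9. A shortest open walk is active in $G_t$. If it avoids the edge of $t$, it is also active in $H_t$, so $t$ is not exposed. ∎

*Proof of Theorem 1.* We have $H_t\le G$ and $H_t\notin[G]$. The runs of a tester on $G$ and on $H_t$ agree until it asks a query exposing $t$. A deterministic tester run on $G$ must therefore expose every deletion, which gives
$$Q(G)\ge\tau(G).\tag{2}$$
For a randomized tester, use the same coins in both runs. The acceptance probabilities differ by at least $1/3$, so the run on $G$ exposes each $t$ with probability at least $1/3$.

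Consequently, if each query exposes at most $\ell$ members of a family of $M$ deletions, deterministic testers need $M/\ell$ queries and randomized testers need $M/(3\ell)$. By Lemma 10 and Corollary 11, we may take $M=N$ and $\ell=3n$. We may also take $\ell=1$ for the $\binom s22^{s-2}$ deletions with $e$ and $K$ inside a fixed maximum undirected clique.

For complete $G$, Algorithm 1 below makes exactly $\binom s22^{s-2}$ queries. ∎

For the worst case, we need MECs with many deletions and short open walks. A *layered DAG* has a topological order $U_1,Y_1,\dots,U_r,Y_r$ with $|U_c|=s-1$, $|Y_c|\ge2$ for $c<r$, and $|Y_r|\ge1$. It contains every forward edge except those inside a set $Y_c$. Its *layers* are the sets $U_c\cup Y_c$.

**Lemma 12.** *For a layered DAG, the undirected edges of $\mathcal E(G)$ are those inside the layers, so the maximum undirected clique has size $s$. Each query exposes at most two deletions, and $\tau(G)\ge N-n^2$.*

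## 5 UPPER BOUND

**Algorithm 1.**

1. Query the non-vacuous statements of Fact B, of which there are at most $n-1$. Reject if one is dependent.
2. Query $q_t$ for every deletion $t$. Reject if one is independent.
3. Accept.

Step 1 groups the class-I tests of Zhang et al., and Step 2 keeps a subset of their class-II tests. The next lemma shows that any queries exposing all deletions can replace Step 2.

**Lemma 13.** *If $H\le G$ and $q_t$ is independent in $H$, then $H\le H_t$. If $H\le G$ and $H\notin[G]$, then $H\le H_t$ for some deletion $t$.*

*Proof.* Fix a topological order of $G_t$. The statements of Fact B for $G_t$ hold in $H$, and they differ from those for $H_t$ only at $j$. Contraction of the statement at $j$ with $q_t$ gives the statement for $H_t$. Hence $H\le H_t$.

For the second claim, consider the last edge addition in Fact D. It gives $G'\in[G]$ and an edge $i\to j$ whose removal from $G'$ leaves a DAG $H'\ge H$. Let $K$ consist of the parents of $j$ in $G'$ that lie in the component of $j$ and differ from $i$. By Fact C, $K$ is a clique in $\Gamma(e)$, where $e$ joins $i$ and $j$. The test $q_{(e,K)}$ conditions on $\mathrm{pa}_{H'}(j)$, so it is independent in $H'$ and hence in $H$. The first claim now applies. ∎

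The first claim also shows that $[H_t]$ does not depend on the choice of $G_t$. In particular, it is symmetric in the ends of an undirected edge.

**Corollary 14.** *If $H\le G$, and a family of queries exposing all deletions is dependent in $H$, then $H\in[G]$. Hence $\tau(G)\le Q(G)\le\tau(G)+n-1$.*

*Proof.* Otherwise $H\le H_t$ for some $t$, and a query exposing $t$ is independent in $H$. The bounds follow from (2) and Fact B. ∎

*Proof of Theorem 2.* Algorithm 1 is correct by Fact B and Corollary 14. It makes at most $N+n-1$ queries, and backtracking lists the cliques of each $\Gamma(e)$ with polynomial delay. From (1),
$$N\le\sum_v2^{k_v-1}(k_v+2)(k_v+p_v)\le m(s+1)2^{s-2}.\tag{3}$$
Finally, Theorem 1 and $Q(G)\ge1$ give $N+n-1\le4n\,Q(G)$. ∎

*Proof of Theorem 3.* The $l$-th node of a topological order has $k_v\le\min(l,s)-1$. Thus $\sum_v2^{k_v}\le(n-s+2)2^{s-1}$, and the first inequality in (3) gives $Q(n,s)=O(n(n-s+1)s2^s)$. Theorem 2 also gives $Q(n,s)\le\binom n2(s+1)2^{s-2}+n$.

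By Lemma 12, layered DAGs require $N/6$ queries even with randomization. In (1), a node $v\in Y_c$ contributes
$$(s-1)(s+2)2^{s-4}+p_v(s+1)2^{s-2}.\tag{4}$$
If $s\ge2$ and $n\le4s$, take one layer and sum the first term over the $n-s+1$ nodes of $Y_1$. If $n>4s$, take two layers of nearly equal size and sum the second term over $Y_2$. Both choices give $N=\Omega(n(n-s+1)s2^s)$. In the remaining cases, $s=1$ and $n\le4$, at least one query is needed.

Now let $s\to\infty$ with $s=o(n)$, and take $r=\lfloor\sqrt{n/s}\rfloor$ nearly equal layers. The number of directed edges entering $\bigcup_cY_c$ is at least
$$\binom n2-O(n^2/r)-rsn=(1-o(1))\,n^2/2.$$
By (4) and Lemma 12, $Q(G)\ge N-n^2\ge(1-o(1))\,n^2s2^{s-3}$. ∎

## 6 INSTANCE OPTIMALITY

The lemmas of this section are proved in Appendix B.

### 6.1 Moral MECs

Let $\mathcal E=\mathcal E(G)$ be undirected. By Lemma 10, d-separation in $G$ is ordinary separation in $\mathcal E$.

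Each deletion has two orientations, $t=(i,j,K)$ and $\bar t=(j,i,K)$. For $t'=(i',j',K')$, write $t\prec t'$ if:

- some chordless path with at least two edges starts with $i,j$ and ends with $i',j'$; and
- each of $K\cup j$ and $K'\cup i'$ separates $i$ from $j'$.

Then $t\prec t'$ if and only if $\bar t'\prec\bar t$. Let $\Lambda$ be the graph on the $2N$ oriented deletions that joins $t$ to $\bar t'$ whenever $t\prec t'$. We define $\nu$ as the size of a maximum matching of $\Lambda$.

**Lemma 15.** *The relation $\prec$ is acyclic and decidable in polynomial time. A nonempty set of deletions is exposed by a single query if and only if it can be oriented and ordered as a chain $t_1\prec\dots\prec t_r$. If $t_l=(i_l,j_l,K_l)$, one such query is $(i_1,j_r\mid K_1\cup\dots\cup K_r)$.*

We also need a cheaper way to confirm $H\le G$.

**Lemma 16.** *In polynomial time one can find $O(s^4+\log n)$ queries that are all independent in $H$ if and only if $H\le G$.*

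*Proof of Theorem 4.* We first show that $\tau(G)=N-\nu$, using the correspondence between chain partitions and matchings due to Fulkerson (1956). By Lemma 15, $\tau(G)$ is the least number of chains that partition the deletions. The consecutive pairs in a partition into $k$ chains form a matching of size $N-k$ in $\Lambda$. Conversely, a matching $M$ together with the $N$ pairs $\{t,\bar t\}$ forms disjoint alternating paths, since $\prec$ is acyclic. These paths give $N-|M|$ chains.

The upper bound and the construction now follow from Corollary 14, Lemma 16 and a maximum matching computation.

For the lower bound, run a deterministic tester on $H=G$. At least $\tau(G)$ of its queries are dependent. Suppose $r$ are independent. Extend each independent query $(A,B\mid C)$ to a partition $(A',B',C)$ of $[n]$ with $A\subseteq A'$, $B\subseteq B'$ and no edge between $A'$ and $B'$.

If $3^r<n/s$, then more than $s$ nodes lie together in every partition. Two of them, $u$ and $v$, are non-adjacent, say with $u$ before $v$ in a topological order. Adding $u\to v$ to $G$ preserves all dependences. The new edges of the moral graph join $u$ to $v\cup\mathrm{pa}_G(v)$. None of them joins $A'$ to $B'$, because $u$ and $v$ lie in the same part. The new DAG therefore gives the same answers and is wrongly accepted. Hence $r\ge\log_3(n/s)$.

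The $\Theta$-estimate follows because $N-\nu=\tau(G)\ge\binom s22^{s-2}$. ∎

### 6.2 General MECs

Let $F$ be a graph on $[h]$ with chromatic number $\chi(F)$. Put $s=\lceil2\log_2h\rceil+8$ and $W=\binom s22^{s-2}$. We build a DAG $G_F$ with two levels.

The *upper* nodes are $x_0,\dots,x_h$ and, for each $v\in[h]$, two nodes $y_v,z_v$ and a clique $S_v$ of size $s$. The only edges between upper nodes are those inside the cliques.

The *lower* nodes are sinks. Write $[u,u']$ for a sink whose parents are $u$ and $u'$. For each $v\in[h]$ we add:

- $[x_{v-1},x_v]$ and $[x_{v-1},y_v]$;
- $[y_v,i]$ and $[z_v,i]$ for every $i\in S_v$;
- a sink $c_v$ whose parents are $z_v$, $x_v$, and all $y_u$ with $u$ adjacent to $v$ in $F$.

Every edge into a lower node belongs to a v-structure, and the cliques $S_v$ are undirected in $\mathcal E(G_F)$. There are $n=3hs+6h+1\le4hs$ nodes, so $W\ge n^2$.

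**Lemma 17.** *We have $\displaystyle\frac{W\chi(F)}{4(1+\ln h)}\le Q(G_F)\le2W\chi(F)$.*

*Proof of Theorem 5.* Since $n=O(h\log h)$, Lemma 17 turns an $n^{1-\varepsilon}$-approximation of $Q(G_F)$ into an $h^{1-\varepsilon/2}$-approximation of $\chi(F)$ for large $h$. Approximating the chromatic number within $h^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman, 2007).

Given a tester as in the theorem, simulate it with $H=G_F$. This takes polynomial time, since $Q(G_F)$ is polynomial in $h$. The queries asked distinguish $[G_F]$ from every other MEC, so their number lies between $Q(G_F)$ and $n^{1-\varepsilon}Q(G_F)$. Counting them gives such an approximation. ∎

## 7 LEARNING VS. TESTING

Call a sequence of nodes a *prefix* if it starts a topological order of some DAG in $[H]$. The following lemma is proved in Appendix C.

**Lemma 18.** *Under the promise of Theorem 6, a proper prefix can be extended by one node using $O\big(n^2\sum_{k\le s}\binom nk\big)$ queries.*

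For the lower bound, we construct many MECs, each with very few informative independences.

*Proof of Theorem 6.* Applying Lemma 18 $n$ times gives a topological order of a DAG in $[H]$. A predecessor $u$ of $v$ is a parent of $v$ in that DAG exactly when $u\not\perp_Hv\mid\mathrm{pr}(v)\setminus u$. This proves the upper bound.

*The hard family.* Let $b=\lfloor n/(s+2)\rfloor\ge3$, and fix a set $P$ of $p=n-b(s+1)\ge b$ nodes. Choose an ordered partition $X_1,\{y_1\},\dots,X_b,\{y_b\}$ of the other nodes with $|X_c|=s$, and choose $\pi_1,\dots,\pi_b\in P$. Let $H$ have the order $P,X_1,y_1,\dots,X_b,y_b$. It contains all forward edges except those inside $P$ and the edges $\pi_c\to y_c$.

No edge out of $P$ is covered, since every node outside $P$ has at least two parents. Any other covered edge joins consecutive nodes with the same parents in $P$, so it lies inside some $X_c$. Reversing it only reorders $X_c$. By Fact D, $[H]$ consists of these reorderings. Thus the maximum undirected clique has size $s$, and the choices give
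$$M=p^b\,\frac{(b(s+1))!}{(s!)^b}$$
distinct MECs. Using $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$, we obtain
$$M^{1/b}\ge p\,b^{s+1}\sqrt{s+1}/e\ge b^{s+2}/2.$$

*Its independences.* A query with $A\cup B\subseteq P$ is independent exactly when $C\subseteq P$, by Fact A. Its answer is the same throughout the family, so we may assume it is never asked.

Any other independent query separates some $\pi_c$ from $y_c$. Let $x$ be the last node of $X_c$. The path $\pi_c\to x\to y_c$ forces $x\in C$. For every predecessor $u\ne\pi_c,x$ of $y_c$, the path $\pi_c\to x\leftarrow u\to y_c$ then forces $u\in C$. Every node after $y_c$ descends from a common child of $\pi_c$ and $y_c$, and so lies outside $C$. Hence $C=\mathrm{pr}(y_c)\setminus\pi_c$.

The size of $C$ determines $c$, and $C$ contains $P\setminus\pi_c$. So $A$ and $B$ contain no further nodes. Up to swapping $A$ and $B$, at most $b$ of the remaining queries are therefore independent in $H$.

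*Counting.* Fix the coins of a $q$-query learner so that it succeeds on at least $2M/3$ of these MECs. We may assume it never repeats a query. Its output is determined by the positions of the at most $b$ answers "independent". Hence
$$\frac{2M}3\le\sum_{k\le b}\binom qk\le\binom{q+b}b\le\Big(\frac{e(q+b)}b\Big)^b.$$
It follows that $q\ge b^{s+3}/(3e)-b\ge b^{s+3}/14$, where the last step uses $b^{s+2}\ge27$. ∎

## 8 DISCUSSION

We determined the worst-case query complexity of membership testing, gave an instance-optimal tester for moral MECs, and separated testing from learning. All our lower bounds allow queries between sets. Theorems 3 and 6 remain valid if only queries between single nodes are allowed, since Step 1 of Algorithm 1 can be split into at most $\binom n2$ such queries. The upper bound in Theorem 4 does use sets.

Theorem 4 concerns deterministic testers, and we have not determined the randomized complexity of each moral MEC. It would also be useful to identify classes with v-structures for which $\tau(G)$ can be computed efficiently. Finally, all queries have unit cost here, and the corresponding sample complexity is a separate question.

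## A OMITTED PROOFS OF LOWER BOUND

### A.1 Proof of Lemma 9

Let $t=(e,K)$, and take a shortest active walk from $a$ to $b$ in $G_t$. Assuming $K\ne C\cap\Gamma(e)$, we modify it into an active walk that avoids $i\to j$. Then $t$ is not exposed.

*Case 1: some $k\in K$ is outside $C$.* If $e$ is directed, replace each traversal of $i\to j$ by $i\to k\to j$. The walk remains active.

If $e$ is undirected, then $i\to j$ is covered in $G_t$. The walk has no segment $u\to i\to j$ in either direction, since $u\to j$ would shorten it. It has no segment $j\leftarrow i\to j$ either. Indeed, the two occurrences of $j$ would both be colliders or both be non-colliders, and merging them would preserve this status. So at each traversal of $i\to j$, the node $i$ is an endpoint or has a different outgoing edge on its other side. Replacing each traversal by $i\leftarrow k\to j$ keeps the walk active.

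*Case 2: $K\subseteq C$, and some $k\in C\cap\Gamma(e)$ is outside $K$.* Then $j\to k$ in $G_t$. Every parent of $j$ outside $C$ lies in $\mathrm{pa}_{[G]}(j)\cup i$, and is therefore a parent of $k$.

The neighbors of a collider on an active walk are outside $C$. We may thus replace each collider $u\to j\leftarrow u'$ by $u\to k\leftarrow u'$. At any remaining traversal of $i\to j$, the node $j$ is not a collider. Replacing that traversal by $i\to k\leftarrow j$ keeps the walk active. ∎

### A.2 Proof of Lemma 10

Take an active walk in $G$ and view it in $\mathcal E(G)$. Cut it into *sections*, the maximal undirected subwalks, which may be single occurrences. An end of a section that receives no arrowhead is a non-collider in $G$, and so lies outside $C$. We modify each section, using the fact that its nodes have the same parents in $\mathcal E(G)$.

- If arrowheads enter on both sides, the section contains a collider of $G$, which lies in $C$. Replace the section by that node.
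- If an arrowhead enters on one side only, replace the section by the node at its other end.
- If no arrowhead enters, each occurrence of a node of $C$ is a collider of $G$ in the interior of the section. Its two neighbors are outside $C$, and by Fact C they are equal or adjacent. Remove the occurrence, merging the neighbors if they are equal.

Tails of directed edges are never moved, so these changes are compatible. They produce an open walk.

Now take a shortest open walk. The ends of its undirected edges lie outside $C$ and receive no arrowheads on the walk. Suppose it traversed edges of one undirected clique twice. The start of the first traversal and the end of the second could then be merged or joined by an undirected edge, giving a shorter open walk. This proves the claim about cliques.

In particular, in every segment $x-v-y$, the nodes $x,y$ are distinct and non-adjacent. So $v$ is a non-collider in every DAG of $[G]$. The status of every other interior occurrence is fixed by the directed edges of $\mathcal E(G)$. The walk is therefore active in every DAG of $[G]$, which also proves the remaining direction of the equivalence.

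Finally, a node can be entered by an arrowhead, by a tail, or by an undirected edge. If it were entered twice in the same way, the part in between could be removed. So the walk has at most $3n$ edges. ∎

### A.3 Proof of Lemma 12

Let $z$ lie in a layer after layer $c$, and let $y,y'\in Y_c$ be distinct. The edges $y\to z\leftarrow y'$ form a v-structure. If an equivalent DAG had $z\to u$ with $u\in U_c$, acyclicity would force the new v-structure $y\to u\leftarrow y'$. So all edges between layers are directed. Each layer can be reordered to start with any clique $U_c\cup y$, in any order, without changing the v-structures. So all edges inside layers are undirected.

Let $(a,b\mid C)$ be dependent in $G$. If $a\sim b$, this edge is a shortest open walk, and at most one deletion is exposed.

Otherwise $a,b\in Y_c$ for some $c$. Let $Z_c$ be the set of nodes before $Y_c$, and put
$$D=(Z_c\setminus C)\cup\big(C\setminus(Z_c\cup Y_c)\big).$$
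By Fact A, dependence implies $D\ne\varnothing$. Each $z\in D$ gives a shortest open walk $a,z,b$. By Corollary 11, nothing is exposed if $|D|\ge2$. If $D=\{z\}$, at most two deletions are exposed, on the edges joining $z$ to $a$ and $b$.

For either of these edges $e$, the set $\Gamma(e)$ avoids $Y_c\cup z$. By Lemma 9, the exposed deletion is $(e,Z_c\cap\Gamma(e))$. Each edge has at most two deletions of this form, one per endpoint, so there are at most $n^2$ in total. Each of the other deletions needs its own query. ∎

## B OMITTED PROOFS OF INSTANCE OPTIMALITY

### B.1 Proof of Lemma 15

Consider a walk in a chordal graph in which nodes two steps apart are always distinct and non-adjacent. Such a walk is a chordless path. Otherwise, a closest pair of non-consecutive positions with equal or adjacent nodes would give a chordless cycle of length at least four.

The first condition in the definition of $\prec$ is therefore a reachability question on oriented edges, so $\prec$ is decidable in polynomial time. Also, the paths witnessing $t_1\prec\dots\prec t_r$ concatenate to a chordless path with at least $r$ edges. Hence $\prec$ is acyclic.

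*A chain is exposed by one query.* Let $P$ be the concatenated path from $a=i_1$ to $b=j_r$, and let $C=\bigcup_lK_l$. Since $P$ is chordless, it avoids $C$. So $(a,b\mid C)$ is dependent in $G$.

Fix $t=(i,j,K)$ in the chain. Let $X^-$ and $X^+$ be the connected components of $\mathcal E\setminus(K\cup i\cup j)$ containing the parts of $P$ before $i$ and after $j$. If a part is empty, take the corresponding set to be empty. By the definition of $\prec$, $i$ has no neighbor in $X^+$ and $j$ has none in $X^-$. In particular, these two sets are disjoint.

The set $U=K\cup i\cup j\cup X^-\cup X^+$ is closed under parents in $H_t$, because $K,i,j$ come first in their component. It contains $a$ and $b$. It also contains $C$, since each other $K_l$ consists of neighbors of a node in $X^-\cup X^+$.

The DAG $G_t$ has no v-structures, and $i,j$ have no common child in $U$. So the moral graph of $H_t[U]$ is $\mathcal E[U]$ without the edge $ij$. In it, $K\subseteq C$ separates $X^-\cup i$ from $X^+\cup j$. By Fact A, $t$ is exposed.

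*Exposed deletions form a chain.* Let $(a,b\mid C)$ expose a set of deletions, and let $P$ be a shortest path from $a$ to $b$ avoiding $C$. It is chordless. By Corollary 11, we can orient and order the deletions along $P$. Let $t=(i,j,K)$ come before $t'=(i',j',K')$. By symmetry, it suffices to show that $K\cup j$ separates $i$ from $j'$.

Suppose it does not. Let $X$ be the connected component of $\mathcal E\setminus(K\cup i\cup j)$ containing the part of $P$ after $j$. Then both $i$ and $j$ have neighbors in $X$. A shortest path from $i$ to $b$ in $X\cup i$ is chordless, and in $G_t$ its first edge points away from $i$. It is therefore a directed path. The same holds for $j$.

Thus $X'=X\cap\mathrm{an}_{G_t}(b)$ contains neighbors of both $i$ and $j$. It is connected, since directed paths starting in $X$ stay in $X$. Take a shortest path in $X'$ from a neighbor of $i$ to a neighbor of $j$. Together with $i,j$ it forms a chordless cycle, so it is a single node $k$.

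In $H_t$, the node $k$ is a common child of $i,j$ and an ancestor of $b$. Hence $a\cup b\cup C$ has the same ancestors in $H_t$ as in $G_t$. These include all nodes of $P$, because $P$ has no collider in $G_t$. The edge $ij$ is restored by moralization, so $P$ connects $a$ to $b$ in the moral graph of Fact A. This contradicts the exposure of $t$. ∎

### B.2 Proof of Lemma 16

We construct partitions $(A,B,C)$ of $[n]$ with no edge of $\mathcal E$ between $A$ and $B$, such that every non-adjacent pair is split between $A$ and $B$ at least once. These queries are independent whenever $H\le G$. Conversely, if they are independent in $H$, then by Fact A the moral graph of $H$ is a subgraph of $\mathcal E$, and so $H\le G$.

The construction combines random covering (Alon, 1986) with short labels from a balanced decomposition, as in Gavoille and Labourel (2007). The graph $\mathcal E$ has treewidth $s-1$. By Bodlaender (1988), its clique tree can be converted in polynomial time into a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3s$. The *home* of a node is the highest bag containing it. Adjacent nodes have comparable homes.

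*Incomparable homes.* For each depth, let $A$ and $B$ contain the nodes whose homes lie in the left and right subtrees, respectively, of the bags at that depth. These $O(\log n)$ partitions split all pairs with incomparable homes.

*Comparable homes.* Label each node by the depth of its home and its index in that bag, and order labels lexicographically. There are $\ell=O(s\log n)$ labels, and distinct nodes with comparable homes have distinct labels. Let $R(v)$ be the set of neighbors of $v$ with smaller labels. It lies in the home of $v$, so $|R(v)|\le3s$.

Independently color each label red with probability $\rho=1/(12s)$, blue with probability $\rho$, and white otherwise. Let $A$ contain the red nodes $v$ with no blue node in $R(v)$, and define $B$ symmetrically. No edge joins $A$ to $B$.

Let $u,v$ be non-adjacent with comparable homes. The nodes of $u\cup v\cup R(u)\cup R(v)$ have homes on one root path, so their labels are distinct. Hence
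$$\Pr[u\in A,\ v\in B]\ge\rho^2(1-6s\rho)=\rho^2/2.$$
This event is specified by the labels of $u$, $v$, $R(u)$ and $R(v)$. So at most $\min\{n^2,(\ell+1)^{6s+2}\}$ distinct events arise.

By conditional expectations, we can repeatedly find a coloring that realizes at least a $\rho^2/2$ fraction of the remaining events. This takes polynomial time and ends after $O(s^3\log(\ell+1))=O(s^4+\log n)$ colorings. ∎

### B.3 Proof of Lemma 17

*Upper bound.* Each clique $S_v$ carries $W$ deletions, and each directed edge carries one. Identify every $S_v$ with $[s]$. Fix a deletion $(i-j,K)$ of this clique and an independent set $I$ of $F$. Let $C$ contain:

- for $v\in I$, the set $K_v$ and the nodes $[x_{v-1},y_v]$, $[y_v,i_v]$, $[z_v,j_v]$ and $c_v$;
- for $v\notin I$, the nodes $y_v$ and $[x_{v-1},x_v]$.

Orient every $S_v$ starting with $K_v,i_v,j_v$, and apply Fact A to $(x_0,x_h\mid C)$. Since $I$ is independent, each parent $y_u$ of a node $c_v\in C$ lies in $C$. After removing $C$, the moral graph is therefore a single path from $x_0$ to $x_h$. It runs through $x_{v-1},y_v,i_v,j_v,z_v,x_v$ when $v\in I$, and directly from $x_{v-1}$ to $x_v$ otherwise.

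For $v\in I$, deleting $i_v\to j_v$ breaks this path, because the ancestral set contains no common child of $i_v$ and $j_v$. So one query exposes the chosen deletion in every $S_v$ with $v\in I$. Using the classes of an optimal coloring, Corollary 14 gives
$$Q(G_F)\le W\chi(F)+\binom n2+n-1\le2W\chi(F).$$

*Lower bound.* A walk is open exactly when its interior upper nodes are outside $C$ and its interior lower nodes are in $C$. A shortest open walk $P$ is therefore a chordless path of the skeleton.

Fix a query that is dependent in $G_F$, and let $I$ be the set of $v$ for which it exposes a deletion in $S_v$. Let $R_v$ consist of $S_v$, its $2s$ lower neighbors, and $z_v$. These sets are disjoint, and the only outside neighbors of $R_v$ are $y_v$ and $c_v$.

Remove from $I$ the at most two indices $v$ for which $R_v$ contains an end of $P$, and call the rest $I'$. For $v\in I'$, the path enters and leaves $R_v$, so it contains $y_v$ and the edge $z_v\to c_v$. If $u,v\in I'$ are adjacent in $F$, then $y_u\to c_v$ is an edge of $P$, because $P$ is chordless. Since $c_v$ has at most two neighbors on $P$, the graph $F[I']$ has maximum degree at most one. Thus $I$ is a union of at most four independent sets.

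A query exposes at most one deletion in each $S_v$. A family of $\tau(G_F)$ exposing queries therefore yields at most $4\tau(G_F)$ independent sets that cover every vertex of $F$ at least $W$ times. So the fractional chromatic number of $F$ is at most $4Q(G_F)/W$. It is also at least $\chi(F)/(1+\ln h)$ (Lovász, 1975). ∎

## C OMITTED PROOF FOR LEARNING

We prove Lemma 18. The two marking rules below follow Franquesa Monés et al. (2026). We keep only one separator per pair, which gives the stated count.

Let $S$ be the prefix. We may assume it starts a topological order of $H$ itself. For each ordered pair of distinct nodes $(i,j)$ with $j\notin S$, search for a smallest separating set of the form
$$Z=(S\setminus i)\cup K,\qquad K\subseteq[n]\setminus(S\cup i\cup j),\quad|K|\le s.$$
If one is found, mark each $v\notin S\cup Z\cup i$ for which either

- **(a)** $v\ne j$ and $i\not\perp j\mid Z\cup v$; or
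- **(b)** $i\in S$, $i\perp v\mid Z$, and $i\not\perp v\mid S\setminus i$.

Append any unmarked node outside $S$. Each pair costs at most $\sum_{k\le s}\binom nk+3n$ queries, which gives the claimed bound since $s\ge1$.

**An unmarked node exists.** Let $v$ follow $S$ in the topological order, so that $\mathrm{pa}(v)\subseteq S$. In (b), $i\perp v\mid Z$ implies $i\notin\mathrm{pa}(v)$, and then $i\perp v\mid S\setminus i$. So (b) fails.

In (a), take an active walk from $i$ to $j$ given $Z\cup v$ that meets $i$ only at its start. If it visits $v$, then $v$ is a collider. The next node is then a non-collider in $S\setminus i\subseteq Z$, which is impossible. So the walk avoids $v$ and is active given $Z$, contradicting the choice of $Z$.

**Every unmarked node extends the prefix.** Call $y\notin S$ *bad* if it has a parent $x\notin S$ and, for some $i$, either

1. $i\to y\leftarrow x$ is a v-structure; or
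2. $i\in S$, $i\to x$, and $i\not\sim y$.

For $u\notin S$, put $A_u=\mathrm{an}(u)\setminus S$. Suppose $A_u$ contains no bad node. Then $H[A_u]$ is connected and has no v-structures, so its skeleton is chordal. Moreover, all its nodes have the same parents in $S$.

By Fact C, we can reorient $H[A_u]$ without cycles or v-structures so that any chosen node comes first. Both $S$ and $S\cup A_u$ are closed under parents, so the whole graph stays acyclic. Its v-structures are unchanged. Hence $S,u$ is a prefix, and all edges inside $A_u$ are undirected in $\mathcal E(H)$. In particular, $u\cup(\mathrm{pa}(u)\setminus S)$ is an undirected clique, so
$$|\mathrm{pa}(u)\setminus S|\le s-1.\tag{5}$$

It remains to show that $v$ is marked whenever $A_v$ contains a bad node. Let $y$ be the first bad node of $A_v$ in the topological order. Then (5) holds for every parent $u\notin S$ of $y$.

*Suppose $y$ satisfies condition 1.* Name the two parents so that $i$ precedes $x$. The set $(S\setminus i)\cup\mathrm{pa}(x)$ separates $i$ from $x$, so by (5) the search finds a separator $Z$ for $(i,x)$. The node $v$ descends from their common child $y$. By Fact A, $v\notin Z$ and (a) marks $v$.

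*Suppose $y$ satisfies only condition 2.* Then $\mathrm{pa}(y)\setminus S$ is a clique. Applying (5) to its last node shows that it has size at most $s$. The set $(S\setminus i)\cup\mathrm{pa}(y)$ separates $i$ from $y$, so the search finds a separator $Z$ for $(i,y)$.

By Fact A, $Z\cap\mathrm{an}(S\cup y)$ also separates $i$ from $y$. Minimality then shows that $Z$ contains no descendant of $y$. The directed path $i\to x\to y\to\dots\to v$ gives $i\not\perp v\mid S\setminus i$. So if $i\perp v\mid Z$, rule (b) marks $v$.

Otherwise $v\ne y$, and there is an active walk from $i$ to $v$ given $Z$ that meets $v$ only at its end. Continue it backwards along a directed path from $y$ to $v$. Since $i\perp y\mid Z$, the node $v$ must be a collider on the resulting walk. That walk is then active given $Z\cup v$, and (a) marks $v$. ∎
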